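# Linear Convergence of the Fletcher–Reeves and Dai–Yuan Methods at Sharp Minima of Piecewise Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that the Fletcher–Reeves and Dai–Yuan conjugate gradient methods, with a Wolfe line search and no restarts, converge R-linearly at sharp minima of nonsmooth, nonconvex functions. The objective is a continuous selection of finitely many smooth pieces with bounded Lipschitz gradients. Sharpness means that, above the limiting level, the convex hull of the gradients of the nearly active pieces stays away from zero. The Dai–Yuan method is unchanged, and the Fletcher–Reeves method takes a zero step when its direction is not sufficiently downhill. From starting values near the minimum, the result covers every maximum of such pieces that grows linearly away from its solution set, whatever the shape of that set. The rate is counted in line searches and does not depend on the dimension. Examples show that neither sharpness nor the finite number of pieces can be dropped, and that the Polak–Ribière–Polyak method can fail under the same line search.

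*Key words:* Unconstrained optimization, Conjugate gradient, Wolfe line search, Piecewise smooth function, Sharp minimum, Linear convergence.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

and the conjugate gradient iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.2}$$

Here $g_k$ is the gradient of $f$ at $x_k$, or a substitute for it where $f$ is not differentiable. We write $f_k=f(x_k)$ and use the Euclidean norm. The Fletcher–Reeves (FR) method [12] and the Dai–Yuan (DY) method [8] take

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}, \tag{1.3}$$

and the Polak–Ribière–Polyak (PRP) method [18, 19] takes

$$\beta_k^{PRP}=g_k^T(g_k-g_{k-1})/\|g_{k-1}\|^2. \tag{1.4}$$

For functions with a Lipschitz gradient, global convergence was proved by Al-Baali [1] for the FR method with a strong Wolfe search, and by Dai and Yuan [8] for the DY method with a Wolfe search. Dai [7] proved $\liminf\|g_k\|=0$ for the FR and PRP methods under an Armijo-type search, without assuming descent. His argument rests on an identity that links $\|d_k\|^2/\|g_k\|^4$ to $g_k^Td_k/\|g_k\|^2$. He also recalled the common view that the FR method is globally more reliable than the PRP method. Our starting point is that his identity involves no smoothness at all.

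Much less is known when such methods are applied to nonsmooth functions. Wolfe [21] adapted conjugate gradients to convex nonsmooth problems, using resets. Bethke, Griewank and Walther [4] showed that a rescaled variant can converge only to Clarke stationary points of a semismooth function. Lewis and Overton [15] observed that the BFGS method with a Wolfe search typically converges linearly on nonsmooth problems, and they asked for an explanation. The available theorems treat special functions or assume a certain behaviour of the matrices (see [13]), and failures have recently been constructed [22]. Steepest descent and scaled memoryless BFGS can fail on functions with two affine pieces [2, 3].

The standard setting for linear rates in nonsmooth optimization is the growth condition

$$f(x)-f_*\ge\gamma\,\mathrm{dist}(x,X_*),\qquad \gamma>0, \tag{1.5}$$

where $f_*$ is the minimum value and $X_*$ is the set of minimizers [6]. Under suitable statistical assumptions it holds in robust phase retrieval [11] and in robust low-rank matrix recovery [16]. In both problems $f$ is a maximum of finitely many quadratics, and in the second $X_*$ is curved. Under (1.5) and weak convexity, subgradient methods converge linearly near $X_*$ if their stepsizes use $f_*$ or the problem constants [9, 14, 20]. Under the weaker assumption of quadratic growth, Davis and Jiang [10] obtain a nearly linear rate with a specially designed parameter-free method. Zhang and Sra [23] obtain a linear rate on piecewise smooth functions by storing as many cuts as there are pieces.

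We prove that the FR and DY methods converge linearly at sharp minima of piecewise smooth functions, without knowing $f_*$ or any problem constant. Theorem 3.2 is the main estimate. Theorem 3.4 applies it to maxima of smooth functions that satisfy (1.5), to a unique sharp minimizer of any piecewise smooth function, and to a class of nonconvex composite functions. Theorem 3.5 bounds the number of evaluations in the first of these cases. To our knowledge, no linear rate was known for these methods at a nonsmooth minimizer of a function with curved pieces. Three examples then mark the limits of the results, and Section 4 lists what remains open.

## 2. Preliminaries

We work with the following class of functions.

**Assumption 2.1.** *(i) $f$ is continuous and bounded below, and there are continuously differentiable functions $\varphi_1,\dots,\varphi_m$ on $\mathbb R^n$, called pieces, with $f(x)\in\{\varphi_1(x),\dots,\varphi_m(x)\}$ for every $x$.*

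*(ii) There is a convex set $\mathcal N$, containing all points within some fixed positive distance of $\mathcal L=\{x:f(x)\le f_1\}$, such that*

$$\|\nabla\varphi_i(x)\|\le G,\qquad \|\nabla\varphi_i(x)-\nabla\varphi_i(\tilde x)\|\le L\|x-\tilde x\| \tag{2.1}$$

*for all $i$ and all $x,\tilde x\in\mathcal N$.*

Part (ii) holds, for example, if the pieces are twice continuously differentiable and $\mathcal L$ is bounded. The piece $i$ is *active* at $x$ if $\varphi_i(x)=f(x)$. A point is *stationary* if zero lies in the convex hull of the gradients of its active pieces. For $f=\max_i\varphi_i$ this is Clarke stationarity.

Each iterate carries an active index $i_k$, and $g_k=\nabla\varphi_{i_k}(x_k)$. Where $f$ is differentiable, $\nabla f$ is a possible choice. Indeed, each directional derivative of $f$ agrees with that of an active piece, and $\mathbb R^n$ is not a finite union of proper subspaces. We assume that no $g_k$ vanishes, since the method would then stop at a stationary point.

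**Line Search (W).** *Let $0<\delta<\sigma<1$ and $g_k^Td_k<0$. Choose $\alpha_k\ge0$ and an index $i_{k+1}$ active at $x_{k+1}$ such that*

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k, \tag{2.2}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2.3}$$

Such a choice always exists. Let $\bar\alpha$ be the largest stepsize satisfying (2.2). Some piece is active along a sequence of larger stepsizes decreasing to $\bar\alpha$. This piece is active at $\bar\alpha$ too, and its slope along $d_k$ there is at least $\delta g_k^Td_k$.

The DY method uses this search at every iteration. The FR direction may be uphill, so for the FR method we add one rule:

$$\text{if }-g_k^Td_k<\tfrac12\|g_k\|^2,\text{ take }\alpha_k=0\text{ and }i_{k+1}=i_k. \tag{2.4}$$

This extends the zero step that [7] takes when $g_k^Td_k=0$. The formula for $\beta_k$ is unchanged. An idle iteration (2.4) needs no evaluation and raises $-g_k^Td_k/\|g_k\|^2$ by one, so only finitely many occur in a row. We omit idle iterations from the numbering, so that $k$ counts line searches.

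The next lemma puts both methods in one form. It restates computations from [1, 7, 8].

**Lemma 2.2.** *Let $b=2/(1-\sigma)$. For the FR method and for the DY method there are vectors $q_k$, with $q_0=0$, and numbers $\tau_k\ge0$ and $w_k>0$ such that*

$$x_{k+1}=x_k-\tau_kq_k,\qquad f_k-f_{k+1}\ge\tfrac12\delta\tau_k, \tag{2.5}$$

$$q_k=q_{k-1}+w_kg_k,\qquad w_k\|g_k\|^2\ge1-\sigma,\qquad \tfrac12\le g_k^Tq_k\le b. \tag{2.6}$$

*Consequently,*

$$\|q_k\|^2\le\|q_{k-1}\|^2+2bw_k-w_k^2\|g_k\|^2. \tag{2.7}$$

*Proof.* For the FR method put $q_k=-d_k/\|g_k\|^2$, $\tau_k=\alpha_k\|g_k\|^2$ and $r_k=g_k^Tq_k$. Then $q_k=q_{k-1}+n_kg_k/\|g_k\|^2$, where $n_k$ is the least positive integer for which $r_k=n_k+g_k^Tq_{k-1}\ge1/2$. We have $r_1=1$. If $n_k>1$, then $r_k<3/2$. If $n_k=1$, then (2.3) and induction give $r_k\le1+\sigma r_{k-1}\le b$. This proves (2.6), and (2.5) follows from (2.2).

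For the DY method put $q_k=d_k/(g_k^Td_k)$ and $\tau_k=-\alpha_kg_k^Td_k$. The case $k=1$ is clear. Suppose that $d_{k-1}$ is downhill, and let $\ell=g_k^Tq_{k-1}$. Then $\ell\le\sigma$ by (2.3), and

$$d_k=-g_k-\frac{\|g_k\|^2}{1-\ell}\,q_{k-1},\qquad g_k^Td_k=-\frac{\|g_k\|^2}{1-\ell}<0.$$

Hence $q_k=q_{k-1}+(1-\ell)g_k/\|g_k\|^2$ and $g_k^Tq_k=1$. Again (2.5) follows from (2.2).

Finally, squaring $q_{k-1}=q_k-w_kg_k$ gives (2.7). ∎

**Lemma 2.3.** *Under Assumption 2.1, if the iterates converge, their limit $\bar x$ is stationary.*

*Proof.* Let $W_k=w_1+\dots+w_k$. By (2.1) and (2.6), $W_k\to\infty$. By (2.7), $\|q_k\|^2\le2bW_k$. So the weighted average $q_k/W_k$ of $g_1,\dots,g_k$ tends to zero. Every index used infinitely often is active at $\bar x$. Hence the distance from $g_k$ to the convex hull of the active gradients at $\bar x$ tends to zero, and this hull contains zero. ∎

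Our sharpness condition is a version, in terms of pieces, of the gradient inequality used in [10].

**Definition 2.4.** *Let $f_*$ be a real number, $\mu>0$ and $\kappa\in(0,1]$. For $x$ with $\Delta(x)=f(x)-f_*>0$, put*

$$I(x)=\{i:|\varphi_i(x)-f(x)|\le\kappa\Delta(x)\}.$$

*We call $f$ sharp at $x$, relative to the level $f_*$, if*

$$\|v\|\ge\mu\quad\text{for all }v\in\mathrm{conv}\{\nabla\varphi_i(x):i\in I(x)\}. \tag{2.8}$$

**Lemma 2.5.** *Let Assumption 2.1 hold and let $\kappa=1/2$. In each of the following cases there are $\mu,\rho>0$ such that $f$ is sharp at every $x\in\mathcal L$ with $0<\Delta(x)\le\rho$.*

*(a) $f=\max_i\varphi_i$, and (1.5) holds on $\mathcal L$. One may take $\mu=\gamma/4$ and any $\rho$ with $2L\rho\le\gamma^2$. If the pieces are convex, $\rho$ is arbitrary.*

*(b) $X_*$ is a single point, and (1.5) holds on $\mathcal L$.*

*(c) The pieces are $\varphi_i=a_i^Tc+e_i$ for one smooth map $c:\mathbb R^n\to\mathbb R^p$, whose Jacobian $J$ satisfies $\|J(x)^Ty\|\ge\gamma\|y\|$ for some $\gamma>0$, all $x\in\mathcal L$ and all $y$. The level $f_*$ is arbitrary.*

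*(d) $\mathcal L$ is bounded, and no stationary point in $\mathcal L$ has the value $f_*$.*

*Proof.* (a) Let $\bar x$ be a minimizer nearest to $x$, and let $t=\|x-\bar x\|\le\Delta(x)/\gamma$. For $i\in I(x)$ we have $\varphi_i(x)\ge f_*+\Delta(x)/2$ and $\varphi_i(\bar x)\le f_*$. Since $Lt\le\gamma/2$,

$$\nabla\varphi_i(x)^T(x-\bar x)\ge\tfrac12\Delta(x)-\tfrac12Lt^2\ge\tfrac14\gamma t. \tag{2.9}$$

This gives (2.8). For convex pieces the term $Lt^2/2$ can be omitted.

(b) For $i\in I(x)$ we have $|\varphi_i(\bar x)-f_*|\le(G/\gamma+3/2)\Delta(x)$. There are finitely many pieces, so this forces $\varphi_i(\bar x)=f_*$ when $\rho$ is small. Then (2.9) holds as before.

(c) Consider an index set $I$ with $0\in\mathrm{conv}\{a_i:i\in I\}$. Some convex combination of its pieces is a constant function, with value $C_I$ say. If $I=I(x)$, then $C_I-f_*\in[\Delta(x)/2,\,3\Delta(x)/2]$. Since there are finitely many sets $I$, this is impossible for small $\rho$. For all other sets $I$, the hull of the $a_i$ has distance at least some $\mu_0>0$ from zero. Take $\mu=\gamma\mu_0$.

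(d) Otherwise there are points $y_j\in\mathcal L$ with $\Delta(y_j)\to0$ at which the hull in (2.8) has distance tending to zero from the origin. Along a subsequence, $I(y_j)$ is constant and $y_j$ converges. The limit is stationary and has the value $f_*$. ∎

## 3. Main Results

The recursion (2.6) has the form of a perceptron iteration. If the $g_k$ came from a finite set, boundedness theorems of the type in [5, 17] could be applied to $q_k$. Curved pieces, however, produce infinitely many gradients, which may be arbitrarily close to linearly dependent. Example 3.7 shows that with infinitely many gradients $q_k$ can be unbounded.

We therefore use the motion of the iterates as well. The idea is to show that, unless $f$ falls quickly, the negative term in (2.7) outweighs the positive one.

Fix a level $f_*$ and put $\Delta_k=f_k-f_*$. Consider a range $k_0\le k\le K$ on which $\Delta_k>0$ and $f$ is sharp at $x_k$. About the activity of $i_k$ we shall use only that

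$$|\varphi_{i_k}(x_k)-f_k|\le\tfrac12\kappa\Delta_k. \tag{3.1}$$

In particular $i_k\in I(x_k)$, so $\|g_k\|\ge\mu$.

We may take $G=1$. Indeed, (2.5)–(2.8) are preserved if we divide $f$, $f_*$, the pieces, $\mu$, $L$ and $\tau_k$ by $G$, and replace $q_k$ and $w_k$ by $Gq_k$ and $G^2w_k$. With this normalization, $\mu\le1$, $\|q_k\|\ge1/2$ and $w_k\ge1-\sigma$. Define

$$z_{i,k}=\nabla\varphi_i(x_k)^Tq_k,\qquad u_k=L\tau_k\|q_k\|^2+\log(\Delta_k/\Delta_{k+1}),$$

the latter for $k<K$. By (2.1), (2.5) and (2.6), every piece satisfies

$$\|\nabla\varphi_i(x_{k+1})-\nabla\varphi_i(x_k)\|\le L\tau_k\|q_k\|\le2u_k, \tag{3.2}$$

$$|z_{i,k+1}-z_{i,k}-w_{k+1}\nabla\varphi_i(x_{k+1})^Tg_{k+1}|\le u_k, \tag{3.3}$$

$$|\varphi_i(x_{k+1})-\varphi_i(x_k)|\le\tau_k(|z_{i,k}|+u_k). \tag{3.4}$$

A *block* is a set $B=\{s,\dots,t\}$ of consecutive indices in our range, possibly empty. Put

$$S(B)=\{i_k:k\in B\},\quad W(B)=\sum_{k=s}^tw_k,\quad E(B)=\sum_{k=s}^tw_k^2,\quad U(B)=\sum_{k=s}^{t-1}u_k.$$

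If $i=i_l$, then $z_{i,l}\in[1/2,b]$ by (2.6). Hence (3.3) gives

$$|z_{i,k}|\le b+W(B)+U(B)\qquad(i\in S(B),\ k\in B). \tag{3.5}$$

The next lemma is the key step. The device of cutting a sequence into shortest stretches that contain every index is familiar from the study of products of projections.

**Lemma 3.1.** *For each $j\le m$ and $\varepsilon\in(0,1]$ there are $\eta\in(0,1]$ and $A\ge1$, depending only on $j,\varepsilon,\mu,\kappa,\delta,\sigma$, such that every block with $|S(B)|\le j$ and $U(B)\le\eta$ satisfies*

$$W(B)\le\varepsilon E(B)+A. \tag{3.6}$$

*Proof.* We use induction on $j$. For $j=0$ the block is empty. For $j\ge1$, put $\varepsilon'=\varepsilon\mu^2/6$, and let $\eta'$ and $A'$ be the constants for $j-1$ and $\varepsilon'$. Define

$$D=A'+\frac1{\varepsilon'},\qquad V=1+\frac{2(b+2D+2)}{\delta},$$

$$\eta=\min\Big\{\eta',\frac{\kappa}{2V},\frac{\mu^2}{8}\Big\},\qquad A=\frac{6D+4b+6}{\mu^2}.$$

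We may assume that $S=S(B)$ has exactly $j$ elements. Starting from the left, cut $B$ into shortest blocks $R_1,\dots,R_p$ in which every member of $S$ occurs, and a remainder $R_{p+1}$ in which some member is missing.

Removing the last index of $R_h$, for $h\le p$, leaves a block with $j-1$ pieces. The induction hypothesis and the inequality $w\le\varepsilon'w^2+1/\varepsilon'$ therefore give

$$W(R_h)\le\varepsilon'E(R_h)+D\qquad(1\le h\le p+1). \tag{3.7}$$

*Case 1: $W(R_h)>2D$ for all $h\le p$.* Then (3.7) gives $W(R_h)\le2\varepsilon'E(R_h)$ for these $h$. Thus $W(B)\le2\varepsilon'E(B)+D$, which implies (3.6).

*Case 2: $W(R_h)\le2D$ for some $h\le p$.* Let $s$ be the first index of this $R_h$. We first show that $S\subset I(x_s)$.

Given $i\in S$, choose $l\in R_h$ with $i_l=i$. By (3.5), $|z_{i,k}|\le b+2D+1$ for $k\in R_h$. So (3.4), (3.1) and (2.5) yield

$$|\varphi_i(x_s)-f_s|\le(b+2D+2)\sum_{k=s}^{l-1}\tau_k+\tfrac12\kappa\Delta_l+(f_s-f_l)\le V(\Delta_s-\Delta_l)+\tfrac12\kappa\Delta_s.$$

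Since $\Delta_s-\Delta_l\le\Delta_s\log(\Delta_s/\Delta_l)\le\eta\Delta_s$, the right side is at most $\kappa\Delta_s$. Hence $S\subset I(x_s)$.

Let $v=\sum_{i\in S}\lambda_i\nabla\varphi_i(x_s)$ be the shortest convex combination of these gradients. By minimality and (2.8),

$$v^T\nabla\varphi_i(x_s)\ge\|v\|^2\ge\mu^2\qquad(i\in S).$$

Put $v_k=\sum_{i\in S}\lambda_i\nabla\varphi_i(x_k)$. By (3.2), throughout $B$ the gradient of each piece is within $2\eta$ of its value at $x_s$. Therefore

$$v_k^Tg_k\ge\mu^2-4\eta\ge\mu^2/2\qquad(k\in B).$$

Let $\psi_k=\sum_{i\in S}\lambda_iz_{i,k}$. For $k,k+1\in B$, (3.3) now gives

$$\psi_{k+1}-\psi_k\ge\tfrac12\mu^2w_{k+1}-u_k.$$

We telescope this from the last index of $R_1$ to the last index of $R_p$. At the two ends we bound $|\psi_k|$ by applying (3.5) to $R_1$ and to $R_p$. The result is

$$\tfrac12\mu^2\sum_{h=2}^pW(R_h)\le2b+3+W(R_1)+W(R_p).$$

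By (3.7), each of $W(R_1)$, $W(R_p)$ and $W(R_{p+1})$ is at most $\varepsilon'E(B)+D$. Since $\mu\le1$,

$$W(B)\le\frac6{\mu^2}\big(\varepsilon'E(B)+D\big)+\frac{4b+6}{\mu^2}=\varepsilon E(B)+A.\qquad∎$$

We can now prove the main estimate. It is stated without the normalization $G=1$.

**Theorem 3.2.** *Let Assumption 2.1 hold. Run the DY method with Line Search (W), or the FR method with Line Search (W) and rule (2.4). Suppose that, for $k_0\le k\le K$, we have $\Delta_k>0$ and $f$ is sharp at $x_k$ with constants $\mu$ and $\kappa$. Then, for these $k$,*

$$k-k_0+G^2\|q_k\|^2\le N\log(\Delta_{k_0}/\Delta_k)+M. \tag{3.8}$$

*The constant $N$ depends only on $m$, $G/\mu$, $\kappa$, $\delta$ and $\sigma$. The constant $M$ depends only on these and on upper bounds for $L\Delta_{k_0}/G^2$ and $G\|q_{k_0-1}\|$. The conclusion remains true if the activity of $i_k$ is weakened to (3.1).*

*Proof.* Take $G=1$. Let $\eta$ and $A$ be given by Lemma 3.1 for $j=m$ and $\varepsilon=\mu^2/(4b)$. Write $W$, $E$ and $U$ for the quantities belonging to the block $\{k_0,\dots,k\}$.

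Cut this block from the left into longest blocks $B$ with $U(B)\le\eta$. For each of them except the last, including the next step makes the sum of the $u_j$ exceed $\eta$. So there are at most $1+U/\eta$ of them, and

$$W\le\varepsilon E+(A/\eta)(1+U).$$

On the other hand, (2.7) gives

$$\|q_k\|^2\le Q+2bW-\mu^2E,\qquad Q=\|q_{k_0-1}\|^2.$$

Put $N=4bA/\eta$. Eliminating $E$, we obtain

$$\|q_k\|^2+2bW\le a_k+NL\sum_{j=k_0}^{k-1}\tau_j\|q_j\|^2, \tag{3.9}$$

where $a_k=Q+N+N\log(\Delta_{k_0}/\Delta_k)$.

The sequence $a_k$ is nondecreasing. By (2.5), the numbers $NL\tau_j$ in (3.9) sum to at most $\Theta=2NL\Delta_{k_0}/\delta$. The discrete Gronwall inequality therefore gives $\|q_j\|^2\le e^\Theta a_j$. Also, by (2.5),

$$\sum_{j=k_0}^{k-1}\tau_j\log\frac{\Delta_{k_0}}{\Delta_j}\le\frac2\delta\int_0^{\Delta_{k_0}}\log\frac{\Delta_{k_0}}t\,dt=\frac{2\Delta_{k_0}}\delta.$$

So the last term of (3.9) is at most $\Theta e^\Theta(Q+2N)$. Since $2bW\ge4(k-k_0+1)$, (3.8) holds with $M=(1+\Theta e^\Theta)(Q+2N)$. ∎

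When $G=1$, the number of FR iterations including the idle ones is $\sum_jw_j\|g_j\|^2\le W$. The same bound therefore holds if idle iterations are counted.

**Theorem 3.3.** *Let Assumption 2.1 hold, and consider either method of Theorem 3.2. Let $f_*$ be a lower bound for $\{f_k\}$. Suppose that $f$ is sharp, with fixed constants, at every $x\in\mathcal L$ with $0<\Delta(x)\le\rho$, and that $\Delta_{k_0}\le\rho$ for some $k_0$. Then the iterates converge to a stationary point $\bar x$ with $f(\bar x)=f_*$, and*

$$f_k-f_*=O(e^{-k/N}),\qquad\|x_k-\bar x\|=O(e^{-k/(2N)}). \tag{3.10}$$

*Proof.* If some $\Delta_k$ is zero, (2.5) shows that the iterates are constant from then on. Otherwise (3.8) holds for all $k\ge k_0$. It gives $\Delta_k=O(e^{-k/N})$ and

$$\|x_{k+1}-x_k\|=\tau_k\|q_k\|\le\frac{2\Delta_k}{\delta G}\sqrt{N\log(\Delta_{k_0}/\Delta_k)+M}=O(\Delta_k^{1/2}).$$

Summing the steps proves (3.10). In both cases the limit is stationary by Lemma 2.3. ∎

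For concrete classes of functions, we obtain the following.

**Theorem 3.4.** *Let Assumption 2.1 hold, and consider either method of Theorem 3.2.*

*(i) Let $f=\max_i\varphi_i$ satisfy (1.5) on $\mathcal L$, and let $2L(f_1-f_*)\le\gamma^2$. Then the iterates converge R-linearly to a minimizer, and*

$$f_k-f_*\le C(f_1-f_*)e^{-k/N}\qquad(k\ge1), \tag{3.11}$$

*where $C$ and $N$ depend only on $m$, $G/\gamma$, $\delta$ and $\sigma$.*

*(ii) Let (1.5) hold on $\mathcal L$, and suppose that $f=\max_i\varphi_i$ or that $X_*$ is a single point. The iterates converge R-linearly to a minimizer provided that some $f_k$ is close enough to $f_*$. This proviso always holds if $\mathcal L$ is bounded and has no stationary point outside $X_*$, or if $f$ is a maximum of convex pieces.*

*(iii) Let $f=h\circ c$, where $h$ is continuous and piecewise affine, possibly nonconvex, and the pieces of $f$ are as in Lemma 2.5(c). Then the iterates converge R-linearly to a stationary point.*

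*Proof.* (i) Use Lemma 2.5(a), Theorem 3.2 with $k_0=1$, and Theorem 3.3. Note that $q_0=0$ and $L\Delta_1/G^2\le\gamma^2/(2G^2)$.

(ii) The first assertion and the convex case follow from Lemma 2.5(a), (b) and Theorem 3.3. Now let $\mathcal L$ be bounded, with no stationary point outside $X_*$, and suppose that $\bar f=\lim f_k>f_*$. Lemma 2.5(d) applies at the level $\bar f$. Theorem 3.3 then gives a stationary point with the value $\bar f$, which is a contradiction.

(iii) Apply Lemma 2.5(c) and Theorem 3.3 at the level $\lim f_k$. ∎

These rates count line searches. To bound the number of evaluations as well, we use the freedom given by (3.1). Write $x(\tau)=x_k-\tau q_k$ and $r=g_k^Tq_k$, so that (2.2) reads $f(x(\tau))\le f_k-\delta\tau r$.

**Line Search (W$_\epsilon$).** *Set $\tau_-=0$, and let $\tau_+$ be the first of $1,2,4,\dots$ that violates (2.2). Let $i$ be active at $x(\tau_+)$. If*

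$$\nabla\varphi_i(x(\tau_-))^Tq_k\le\sigma r,\qquad \varphi_i(x(\tau_-))\ge f(x(\tau_-))-\epsilon/4, \tag{3.12}$$

*return $\tau_k=\tau_-$ and $i_{k+1}=i$. Otherwise replace $\tau_-$ by the midpoint if the midpoint satisfies (2.2), and replace $\tau_+$ by it if not. Then update $i$ and repeat the test.*

By one evaluation we mean computing $f$ and an active index at a point, or the value and gradient of a given piece.

**Theorem 3.5.** *Under the hypotheses of Theorem 3.4(i), either method with Line Search (W$_\epsilon$) in place of (W) reaches $f_k-f_*<\epsilon$ within $O(\log^2(1/\epsilon))$ evaluations as $\epsilon\to0$.*

*Proof.* Condition (2.2) fails for $\tau>2\Delta_1/\delta$, so the initial $\tau_+$ is bounded. Put $h=\tau_+-\tau_-$. Since $\varphi_i\le f$,

$$\varphi_i(x(\tau_+))-\varphi_i(x(\tau_-))\ge f(x(\tau_+))-f(x(\tau_-))>-\delta rh.$$

Once $h\|q_k\|$ is below the distance in Assumption 2.1(ii), it follows that

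$$\nabla\varphi_i(x(\tau_-))^Tq_k\le\delta r+\tfrac12Lh\|q_k\|^2,$$

$$f(x(\tau_-))-\varphi_i(x(\tau_-))\le(b+G\|q_k\|)h.$$

As $r\ge1/2$ and $\delta<\sigma$, (3.12) holds after $O(\log(1/\epsilon)+\log(1+\|q_k\|))$ halvings.

The output satisfies (2.2) and (2.3), so Lemma 2.2 applies. While $\Delta_k\ge\epsilon$, (3.1) holds with $\kappa=1/2$. Theorem 3.2 then bounds both $k$ and $\|q_k\|^2$ by $O(\log(1/\epsilon))$. ∎

We end this section with three examples.

**Example 3.6 (quadratic growth is not enough).** Let $f(u,v)=u^2+|v|$, with pieces $u^2\pm v$, and let $x_1=(t,0)$ with $t>0$. Here $\|g_k\|\ge1$, so (2.7) gives $\|q_k\|^2\le b^2k$. If $f_k\le f_1/4$, then by (2.5)

$$t/2\le\|x_k-x_1\|\le(2t^2/\delta)\,b\sqrt k.$$

Every run of either method therefore needs $k\ge\delta^2/(16b^2t^2)$ to reduce $f$ by a factor of four. So no bound of the form (3.11) holds uniformly near this minimizer.

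**Example 3.7 (finitely many pieces are needed).** On $\mathbb R^2$ let $f(x)=\|Hx\|$ with $H=\mathrm{diag}(1,\sqrt{3/2})$. This convex function satisfies (1.5). Start off the coordinate axes and use exact line searches. The two methods then coincide, $g_k^Tq_k=1$, and

$$\|q_k\|^2=\sum_{j\le k}\|g_j\|^{-2}\ge2k/3.$$

With $\theta_k=\|Hq_k\|^{-2}$, minimizing along the line gives

$$\tau_k=\theta_kf_k,\qquad f_{k+1}^2=(1-\theta_k)f_k^2.$$

We have $\theta_1<1$ because $g_1$ is not parallel to $x_1$, and $\theta_k\le3/(2k)$. Hence $f_k\ge c_0k^{-3/4}$ for some $c_0>0$. Also $f_k-f_{k+1}\ge\tau_k/2$, so the steps satisfy (2.2) and (2.3) whenever $\delta\le1/2$.

The first $k$ iterates also form a valid run for the maximum of $\|x\|_\infty$ and the linear functions $g_1^Tx,\dots,g_k^Tx$. That function has $k+4$ pieces, with $L=0$ and $G/\gamma$ bounded independently of $k$. So the constants in (3.11) must depend on $m$.

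**Example 3.8 (the PRP method fails).** Let $f(u,v)=a|u|+|v|$, where $a\ge\sqrt5$ and $\delta(a^2+1)\ge2$. By Theorem 3.4(i), the FR and DY methods converge linearly from every starting point. Run the PRP method with Line Search (W) and rule (2.4), from any point with $v_1>a|u_1|$.

Consider a search from $(u,v)$, with $v>a|u|$, along $-g=-(\pm a,1)$. The new point $(u',v')$ has $v'=v-\alpha$, and (2.2) gives

$$a|u'|+v'\le a|u|+v-2\alpha.$$

Hence $v'-a|u'|\ge v-a|u|>0$. By (2.3), the new gradient is $g'=(\mp a,1)$. The new PRP direction $d'$ then satisfies

$$g'^Td'=\frac{a^4-4a^2-1}{a^2+1}>0.$$

So an idle iteration follows, after which $\beta^{PRP}=0$ and the direction is $-g'$. By induction, $f_k\ge v_1-a|u_1|>0$ for all $k$, although the only stationary point is the origin. The method has reduced to the zigzag of steepest descent studied in [2, 21].

## 4. Discussion

At sharp minima of piecewise smooth functions, the FR and DY methods converge linearly without restarts, bundles or knowledge of the problem constants. Together with Example 3.8, this gives one precise sense in which the FR method is more reliable than the PRP method. Under the line search of [7] and for smooth functions, both converge. Here the long memory of the FR direction is what separates them.

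The proof uses only (2.5) and (2.6), so it applies to any method that can be put in that form. The rate it gives is conservative, because $N$ grows exponentially with $m$. Example 3.7 shows that some dependence on $m$ is necessary, and we do not know whether a polynomial bound holds. We also do not know whether a better line search can reduce the evaluation count in Theorem 3.5 to $O(\log(1/\epsilon))$. Nonsmooth minima with only quadratic growth are outside our results, and Example 3.6 shows that a uniform linear rate there would need a different method.

## References

[1] M. Al-Baali, Descent property and global convergence of the Fletcher–Reeves method with inexact line search, *IMA J. Numer. Anal.*, **5** (1985), 121–124.

[2] A. Asl, M.L. Overton, Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions, *Optim. Methods Softw.*, **35** (2020), 223–242.

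[3] A. Asl, M.L. Overton, Analysis of limited-memory BFGS on a class of nonsmooth convex functions, arXiv:1810.00292.

[4] F. Bethke, A. Griewank, A. Walther, A semismooth conjugate gradients method: theoretical analysis, Optimization Online, 2023.

[5] H.D. Block, S.A. Levin, On the boundedness of an iterative procedure for solving a system of linear inequalities, *Proc. Amer. Math. Soc.*, **26** (1970), 229–235.

[6] J.V. Burke, M.C. Ferris, Weak sharp minima in mathematical programming, *SIAM J. Control Optim.*, **31** (1993), 1340–1359.

[7] Y.H. Dai, Convergence of nonlinear conjugate gradient methods, *J. Comput. Math.*, **19** (2001), 539–548.

[8] Y.H. Dai, Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, *SIAM J. Optim.*, **10** (1999), 177–182.

[9] D. Davis, D. Drusvyatskiy, K.J. MacPhee, C. Paquette, Subgradient methods for sharp weakly convex functions, *J. Optim. Theory Appl.*, **179** (2018), 962–982.

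[10] D. Davis, L. Jiang, A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth, arXiv:2205.00064.

[11] J.C. Duchi, F. Ruan, Solving (most) of a set of quadratic equalities: composite optimization for robust phase retrieval, *Inf. Inference*, **8** (2019), 471–529.

[12] R. Fletcher, C. Reeves, Function minimization by conjugate gradients, *Comput. J.*, **7** (1964), 149–154.

[13] B. Gebken, Technical results on the convergence of quasi-Newton methods for nonsmooth optimization, arXiv:2511.03296.

[14] J.L. Goffin, On convergence rates of subgradient optimization methods, *Math. Programming*, **13** (1977), 329–347.

[15] A.S. Lewis, M.L. Overton, Nonsmooth optimization via quasi-Newton methods, *Math. Programming*, **141** (2013), 135–163.

[16] X. Li, Z. Zhu, A.M.-C. So, R. Vidal, Nonconvex robust low-rank matrix recovery, *SIAM J. Optim.*, **30** (2020), 660–686.

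[17] R. Meshulam, On products of contractions, *Discrete Math.*, **154** (1996), 307–310.

[18] E. Polak, G. Ribière, Note sur la convergence de méthodes de directions conjuguées, *Rev. Française Informat. Recherche Opérationnelle*, **16** (1969), 35–43.

[19] B.T. Polyak, The conjugate gradient method in extremal problems, *USSR Comput. Math. Math. Phys.*, **9** (1969), 94–112.

[20] B.T. Polyak, Minimization of unsmooth functionals, *USSR Comput. Math. Math. Phys.*, **9** (1969), 14–29.

[21] P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, *Math. Programming Study*, **3** (1975), 145–173.

[22] Y. Xie, BFGS on convex nonsmooth functions: convergence and failure, arXiv:2611.39599.

[23] Z. Zhang, S. Sra, Linearly convergent algorithms for nonsmooth problems with unknown smooth regions, arXiv:2507.19465.
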